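# The Gaussian Process Kernel of a Wide Random GRU Is #P-Hard to Compute, and for Some Initializations Even to Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang (2019) showed that wide random networks written as tensor programs converge to Gaussian processes, and gave a recursion for the kernel. We show that this recursion has no efficient general solution unless counting problems are easy. The obstruction is an ordinary one-layer GRU with untrained i.i.d. Gaussian weights. For every initialization with positive weight variances, computing polynomially many bits of its kernel is #P-hard. For a nonempty open set of initializations, it is #P-hard to estimate one diagonal entry, a number in $[0,1]$, to within $0.49$. Both results are worst-case over input sequences whose token dimension, entries and bit lengths are polynomial in the sequence length. On the same open set, the width needed to approach the limit is exponential in the sequence length, again in the worst case. Conversely, a #P oracle computes the kernel of every Netsor program with rational data and efficiently computable Lipschitz nonlinearities. The GRU is therefore as hard as any architecture in that class.

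## 1 Introduction

The correspondence between wide neural networks and Gaussian processes (GPs), which began with Neal [14], is useful largely because the limit is easier to work with than the network. For common multilayer perceptrons, the kernel is an iterated closed form [19, 8, 13]. Yang [20] extended the correspondence to every network expressible in the language Netsor. He also derived kernel algorithms for simple RNNs, batch normalization, transformers and gated recurrent units (GRUs) [7]. Each algorithm uses features of its own architecture, so one may ask for an algorithmic statement as general as the limit theorem:

> *Can the infinite-width kernel of every standard architecture be computed, or at least roughly estimated, in polynomial time?*

A rough estimate looks within reach. The recursion consists of polynomially many Gaussian expectations, and sampling estimates each of them.

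**Our Contributions.** We give a negative answer, under the assumption that #P has no randomized polynomial-time algorithms.

- For every initialization with positive weight variances, the GRU kernel is #P-hard to compute to high precision (Theorem 3.1).
- For every constant error below $1/2$, there is an open set of initializations at which achieving that error is #P-hard (Theorem 3.2). This is our main result. The constant is optimal, since always answering $1/2$ has error at most $1/2$.
- At those initializations, some sequences of length $T$ require width of order at least $9^T$ before the network resembles its limit (Theorem 3.3). This needs no complexity assumption.
- A #P oracle suffices for all efficiently specified Lipschitz Netsor programs (Theorem 3.4). For sigmoid gates and weak recurrence, sampling does give a rough estimate (Proposition 3.5).

**Relation of This Paper with [20].** We use the limit theorem of [20] and delimit its computational use. Appendix B.5 of [20] reduces the kernel of an erf GRU to Gaussian orthant probabilities and evaluates those numerically. Theorem 3.1 covers the initialization used there. Theorem 3.2 uses separate variances for the three weight matrices and nonzero bias means, as permitted by [20, Corollary 5.6].

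## 2 Recap: From a Tensor Program to the GRU Kernel

A Netsor program starts from vectors in $\mathbb R^n$ whose coordinate slices are i.i.d. Gaussian, and from independent matrices $W$ with i.i.d. $\mathcal N(0,\sigma_W^2/n)$ entries. Its *G-vars* are the initial vectors, products $Wh$, and linear combinations of G-vars. Its *H-vars* $h$ are coordinatewise functions of G-vars.

Attach a scalar random variable $Z$ to each vector as follows. The initial vectors keep the joint law of one slice. Linear combinations and nonlinearities act on the $Z$'s in the obvious way. For each matrix $W$, the variables $Z^{Wh}$ are centered and jointly Gaussian, with
$$\mathbb E\,Z^{Wh}Z^{Wh'}=\sigma_W^2\,\mathbb E\,Z^hZ^{h'}. \tag{1}$$
These families are independent of one another and of the initial variables.

**Fact 2.1** ([20, Theorem 5.4 and Corollary 5.5]). *Suppose every nonlinearity is bounded by $\exp(C\|\cdot\|^{2-\epsilon}+C)$ for some $C,\epsilon>0$. Let $v\sim\mathcal N(0,I_n)$ be independent of the program. Then the outputs $v^\top h^i/\sqrt n$ converge jointly in distribution to a centered Gaussian with covariance $\mathbb E\,Z^{h^i}Z^{h^j}$.*

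A GRU reads tokens $x^1,\dots,x^T\in\mathbb R^m$, starts at $h^0=0$, and computes
$$
\begin{aligned}
z^t&=W_zh^{t-1}+U_zx^t+b_z, & c^t&=W_c(\sigma(r^t)\odot h^{t-1})+U_cx^t+b_c,\\
r^t&=W_rh^{t-1}+U_rx^t+b_r, & h^t&=(1-\sigma(z^t))\odot h^{t-1}+\sigma(z^t)\odot\phi(c^t).
\end{aligned}
$$
We treat two versions. The *sigmoid GRU* has $\sigma(y)=1/(1+e^{-y})$ and $\phi=\tanh$. The *erf GRU* has $\sigma=(1+\mathrm{erf})/2$ and $\phi=\mathrm{erf}$.

For $g\in\{z,r,c\}$, the entries of $W_g$, $U_g$, $b_g$ are independent with laws $\mathcal N(0,w_g/n)$, $\mathcal N(0,u_g/m)$, $\mathcal N(\mu_g,\beta_g)$. An *initialization* is a choice of these twelve numbers with $w_g,u_g>0$ and $\beta_g\ge0$.

Let $\mathcal K_T$ be the convex set of positive semidefinite (PSD) $T\times T$ matrices with diagonal at most $1$. Entries with an index $0$ are read as $0$. Put $X_{ts}=x^t\cdot x^s/m$. Given $K\in\mathcal K_T$, take independent Gaussian vectors $z,r,c\in\mathbb R^T$ with constant means $\mu_z,\mu_r,\mu_c$ and covariances
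$$
\begin{aligned}
\Sigma^g_{ts}&=w_gK_{t-1,s-1}+u_gX_{ts}+\beta_g\qquad(g=z,r),\\
\Sigma^c_{ts}&=w_cK_{t-1,s-1}R_{ts}+u_cX_{ts}+\beta_c,\qquad R_{ts}=\mathbb E\,\sigma(r_t)\sigma(r_s).
\end{aligned}\tag{2}
$$
Define $F:\mathcal K_T\to\mathcal K_T$ by
$$h_0=0,\qquad h_t=(1-\sigma(z_t))h_{t-1}+\sigma(z_t)\phi(c_t),\qquad F(K)_{ts}=\mathbb E\,h_th_s .$$

The map $F$ is *causal*: $F(K)_{ts}$ depends only on entries whose indices are both below $\max(t,s)$. It therefore has a unique fixed point, reached after $T$ iterations. By Fact 2.1, this fixed point is the **GRU kernel**, the covariance of the Gaussian limit of $(v^\top h^t/\sqrt n)_{t\le T}$. The factorization in $\Sigma^c$ holds because $h$ is a function of $(z,c)$, which is independent of $r$.

## 3 The Cost of Computing the GP Kernel

The initialization is fixed, and an instance is a sequence of rational tokens. A family of instances is *polynomially bounded* if $m$, the absolute values of the entries, and their bit lengths are at most $T^C$ for a constant $C$. Hardness refers to deterministic polynomial-time Turing reductions that succeed for all answers within the stated error. Theorems 3.1–3.3 hold for both versions of the GRU.

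**Theorem 3.1 (High Precision).** *Fix any initialization. Given a sequence and an integer $k$ in unary, it is #P-hard to compute $K_{TT}$ to within $2^{-k}$, even on polynomially bounded instances.*

**Theorem 3.2 (Constant Error).** *For every $\gamma\in(0,1/20)$ there is a nonempty open set $\Omega_\gamma\subset\mathbb R^{12}$ of initializations with the following property. For each fixed initialization in $\Omega_\gamma$, it is #P-hard to compute $K_{TT}\in[0,1]$ to within $1/2-\gamma$, even on polynomially bounded instances.*

Intuitively, large tokens push the update gate to $0$ or $1$. The fraction of neurons that are never updated is then an orthant probability, whose distant digits can count perfect matchings. After these tokens we feed in zeros. A steep reset gate with negative bias gives the variance of the state an unstable equilibrium, so every zero token magnifies the distance from that equilibrium by a constant factor. Eventually a distant digit decides whether the network falls silent or saturates.

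Two difficulties remain. The dynamics remember their whole past, so we must control the full matrix $K$. Also, polynomially large tokens saturate the gates only up to a polynomially small error, which is far larger than the digit we want. We remove this error by proving that the unstable threshold is a very smooth function of the inverse token scale, and then extrapolating.

The instability also constrains finite networks.

**Theorem 3.3 (Exponential Width).** *Fix an initialization in $\Omega_\gamma$. There are a constant $c_\gamma>0$ and, for each $T\ge4$, two polynomially bounded sequences of $T$ tokens in $\mathbb R^4$ with the following property. At every width $n\le c_\gamma9^T$, at least one of the two has*
$$\big|\operatorname{Var}(v^\top h^T/\sqrt n)-K_{TT}\big|\ge 1/2-2\gamma .$$

We next show how far these lower bounds can go. Call a family of Netsor programs *effective* if a program with description length $S$ satisfies three conditions:

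- Its initial means, initial covariances, weight variances and linear coefficients are rational.
- Its nonlinearities are $2^S$-Lipschitz and are at most $2^S$ in absolute value at the origin.
- One algorithm evaluates these nonlinearities to $j$ bits in time polynomial in $S$, $j$ and the length of the argument.

GRUs with rational initializations and tokens form an effective family.

**Theorem 3.4 (Matching Upper Bound).** *For an effective family, the kernel in Fact 2.1 can be computed to within $2^{-k}$ in time polynomial in $S$ and $k$ with a #P oracle.*

Together with Theorem 3.2, this says that a $0.49$-accurate estimator for one fixed random GRU would yield polynomially many bits of the kernel of every effective program.

**Proposition 3.5 (Weak Recurrence).** *There is an absolute constant $w_0>0$ with the following property. For the sigmoid GRU with a rational initialization satisfying $w_z,w_r,w_c\le w_0$, a randomized algorithm finds every entry of $K$ to within $\alpha$ with probability at least $2/3$. Its running time is polynomial in the instance length and $1/\alpha$.*

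**A Brief Guide to the Appendix.** Appendix A contains two analytic tools. Appendix B constructs hard orthant probabilities with well-conditioned covariance. Appendix C loads them into a GRU and proves Theorem 3.1. Appendix D proves Theorems 3.2 and 3.3, and Appendix E proves the upper bounds.

## 4 Related Works

**Computing Infinite-Width Kernels.** Closed-form recursions are known for perceptrons [19, 8, 13] and simple recurrent networks [20, 2]. Novak et al. [15] estimate expensive kernels by sampling finite networks. Agazzi, Mosig García and Trevisan [1] prove a width rate of $n^{-1/2}$ for Lipschitz Netsor programs, with a constant that depends on the program. Theorem 3.3 shows that the constant in their kernel estimate can be exponential in $T$ for a plain GRU. We know of no earlier #P-hardness result for the GP kernel of an untrained standard architecture.

**Mean Field Theory of Gated Networks.** Signal propagation through gates is studied in [6, 11]. Can, Krishnamurthy and Schwab [5, 12] found, by methods of statistical physics, that a steep reset or output gate produces a discontinuous transition, at which quiet and active states coexist. This bistability is the mechanism we exploit. We prove the quantitative version that the reduction needs. Locating a basin boundary by bisection is familiar in fluid dynamics [17].

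**Counting and Integration.** Counting perfect matchings is #P-complete [18]. Computing volumes of polytopes [9] and counting linear extensions [3] are #P-hard. The latter already gives hardness of orthant probabilities with possibly singular covariance and exponentially small value. Our reduction needs well-conditioned covariance and a value near $1/2$, which we obtain by adapting the parity gadget of Cai, Fürer and Immerman [4]. The link between integration and #P used in Theorem 3.4 goes back to Friedman [10]. None of these results gives hardness at constant error, because a single orthant probability is easy to estimate by sampling.

## 5 Conclusion

Tensor programs describe the infinite-width limit completely, but evaluating that description can be as hard as counting. This happens before any training, in one standard recurrent layer, and for some initializations at nearly trivial accuracy.

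Our hard instances are worst-case. Their token dimension grows with $T$, and their entries have polynomially many bits. We leave open whether hardness persists over a fixed alphabet. We also leave open whether constant-error hardness holds with centered biases and one common recurrent variance.

## A Theoretical Tools

**Notation.** We write $\omega$ for a standard normal variable, $\Phi$ for its distribution function, and $\|\cdot\|_\infty$ for the largest absolute entry. Constants $C$ may change between occurrences. They may depend on $\gamma$ and the initialization, but not on the instance or the order of a derivative. Smoothness on a closed convex set means that all derivatives extend continuously to the boundary.

### A.1 Differentiating Gaussian Expectations

**Fact A.1** (Price's formula [16]). *Let $\Psi$ be smooth, with $\Psi$ and each of its derivatives bounded. Then $\mathbb E_{\mathcal N(\mu,\Sigma)}\Psi$ is smooth in $\mu$ and PSD $\Sigma$. Its derivative in the direction $(\dot\mu,\dot\Sigma)$ is*
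$$\sum_i\dot\mu_i\,\mathbb E\,\partial_i\Psi+\tfrac12\sum_{i,j}\dot\Sigma_{ij}\,\mathbb E\,\partial_i\partial_j\Psi .$$

Define the pointwise quantity
$$\langle\Psi\rangle=|\Psi|+\sum_i|\partial_i\Psi|+\tfrac12\sum_{i,j}|\partial_i\partial_j\Psi|.$$
It is subadditive, and by the product rule it is submultiplicative. When the mean is fixed, Fact A.1 gives
$$|D\,\mathbb E\Psi|\le\|\dot\Sigma\|_\infty\,\mathbb E\langle\Psi\rangle. \tag{3}$$
Applying (3) to $R$ in (2) shows that, for an absolute constant $C_0$,
$$\max(\|\dot\Sigma^z\|_\infty,\|\dot\Sigma^c\|_\infty)\le C_0(w_z+w_c+w_cw_r)\|\dot K\|_\infty. \tag{4}$$

### A.2 Tame Maps and Extrapolation

A family of smooth maps indexed by $T\ge2$ is *tame* if it has at most $T^C$ input and output variables, and every partial derivative of order $j\ge1$ is bounded by $(jT)^{Cj}$. A composition of two tame maps is tame. Indeed, the chain rule writes a derivative of order $j$ as a sum of at most $j^jT^{Cj}$ products, each bounded by $(jT)^{2Cj}$.

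The next lemma is Richardson extrapolation for an implicitly defined curve.

**Lemma A.2.** *Let $H$ be tame and $\varepsilon_0\ge T^{-C}$. Let $\zeta$ be continuous on $[0,\varepsilon_0]$ and smooth in the interior, with $H(\zeta(\varepsilon),\varepsilon)=0$. Suppose that along this curve $J=\partial_\zeta H$ is invertible and the entries of $J^{-1}$ are bounded by $T^C$. Then there is a constant integer $C'$ such that, for every $k\ge1$ and $\varepsilon_1=(kT)^{-C'}$, we have $k\varepsilon_1\le\varepsilon_0$ and*
$$\Big\|\zeta(0)-\sum_{j=1}^k(-1)^{j-1}\binom kj\zeta(j\varepsilon_1)\Big\|_\infty\le2^{-k}. \tag{5}$$

*Proof.* We have $\zeta'=-J^{-1}\partial_\varepsilon H$. Differentiate repeatedly, using $(J^{-1})'=-J^{-1}J'J^{-1}$ and substituting for $\zeta'$ each time. Every coordinate of $\zeta^{(j)}$ becomes a signed sum of products of entries of $J^{-1}$ and partial derivatives of $H$.

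Give weight $1$ to an entry of $J^{-1}$ and weight $i$ to a derivative of order $i$. The products in $\zeta'$ have weight $2$, and a differentiation adds at most $5$. So the products in $\zeta^{(j)}$ have weight at most $5j$, and each is bounded by $(5jT)^{5Cj}$. Differentiating one of them gives at most $5jT^C$ new products. After enlarging $C$, it follows that $\|\zeta^{(j)}\|_\infty\le(jT)^{Cj}$.

The left side of (5) is a $k$th finite difference, so it is at most $\varepsilon_1^k(kT)^{Ck}$. Take $C'$ large. ∎

The coefficients in (5) have absolute sum below $2^k$. Values accurate to $O(4^{-k})$ therefore determine $\zeta(0)$ to within $O(2^{-k})$.

## B Orthant Probabilities Count Matchings

For a covariance matrix $A$, let $P(A)$ be the probability that all coordinates of $\mathcal N(0,A)$ are nonnegative. Call $A$ *admissible* if it is given as the Gram matrix of rational vectors, $A\succeq I$, and $1/3\le P(A)\le1/2$.

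**Lemma B.1.** *Given a graph with a sufficiently large even number $p$ of vertices, one can construct four admissible $4p\times4p$ matrices in polynomial time. Their orthant probabilities, known to within $O(2^{-p^4})$, determine the number of perfect matchings in polynomial time. The underlying vectors have dimension $O(p^2)$, entries at most $20p$ in absolute value, and $O(p^2)$ bits per entry.*

*Proof.* **Construction.** Put an independent standard normal on each edge, and let $\nu_i$ be the sum over the edges at vertex $i$. For $i\ne j$, the covariance $\mathbb E\nu_i\nu_j$ is the adjacency indicator. By Isserlis' pairing formula, $\mathbb E\prod_i\nu_i$ is the number $\mathrm{pm}$ of perfect matchings.

Let $s$ range over the four sign triples with $s_1s_2s_3=1$. Take further independent standard normals $\omega_0$, $\omega_{i,s}$ and $\chi_1,\dots,\chi_p$, with $\chi_{p+1}=\chi_1$. Set $u=20p\,\omega_0$ and $\eta=2^{-p^2}$. Let $A^+$ be the covariance of the $4p$ variables
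$$Z_{i,s}=u+\omega_{i,s}+\eta(s_1\chi_i+s_2\chi_{i+1}+s_3\nu_i).$$
Define $A^-$ in the same way with $\nu_1$ replaced by $-\nu_1$.

**Admissibility.** The variables $\omega_{i,s}$ give $A^\pm\succeq I$, and clearly $P(A^\pm)\le1/2$. Each $Z_{i,s}-u$ is independent of $u$ and has variance at most $2$. Hence
$$P(A^\pm)\ge\frac12-\frac{\mathbb E\max|Z_{i,s}-u|}{20p\sqrt{2\pi}}\ge\frac12-\frac{4p\sqrt2}{20p\sqrt{2\pi}}>\frac13 .$$

**Expansion in $\eta$.** Integrating out the $\omega_{i,s}$ gives
$$P(A^+)=\mathbb E\prod_{i=1}^p\Theta_u(\eta\chi_i,\eta\chi_{i+1},\eta\nu_i),\qquad \Theta_u(y)=\prod_s\Phi(u+s\cdot y).$$
The function $\Theta_u$ is unchanged when two of its arguments change sign. So in each monomial of its Taylor series, the three exponents have the same parity. Since $\sum_s s\cdot y=0$ and $\sum_s(s\cdot y)^3=24y_1y_2y_3$, the coefficient of $y_1y_2y_3$ is
$$b(u)=4\Phi(u)^4(\log\Phi)'''(u).$$

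In $P(A^+)-P(A^-)$, the first factor contributes only its all-odd monomials, doubled. A term has nonzero expectation only if every $\chi_i$ occurs to an even power. Going around the cycle, this forces every factor to contribute an all-odd monomial. The lowest possible degree is thus $3p$, attained only when every factor contributes $y_1y_2y_3$. Taylor's theorem gives
$$P(A^+)-P(A^-)=2\,\mathbb E[b(u)^p]\,\mathrm{pm}\,\eta^{3p}+O(p^{Cp}\eta^{3p+1}).$$
For the remainder, the $j$th derivative in $\eta$ of $\prod_l\Phi(u+\eta y_l)$ is at most $(Cj\sum_l|y_l|)^j$. At $j=3p+1$, this has expectation at most $p^{Cp}$.

We have $(\log\Phi)'''(0)=\sqrt{2/\pi}\,(4/\pi-1)\ne0$. Since $p$ is even, it follows that $\mathbb E\,b(u)^p\ge C^{-p}$. Therefore
$$P(A^+)-P(A^-)=\Lambda_p\big(\mathrm{pm}+O(p^{Cp}2^{-p^2})\big),$$
where $\Lambda_p\ge2^{-4p^3}$ does not depend on the graph. Repeat the construction for $p/2$ disjoint edges, where $\mathrm{pm}=1$, and divide the two differences. Since $\mathrm{pm}\le p^p$, rounding the quotient gives $\mathrm{pm}$. ∎

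Counting perfect matchings is #P-complete [18]. For both hardness theorems, it now suffices to compute $P(A)$ to within $O(2^{-k})$ for admissible $A$, and then take $k=p^4$.

## C Loading an Orthant Probability into a GRU

Let the admissible matrix $A$ be the Gram matrix of $y^1,\dots,y^{N-2}$. Add two new coordinate directions $e,e'$, and put
$$y^{N-1}=e,\qquad y^N=\lambda e+e',\qquad \lambda\in[-1,1].$$
The Gram matrix $Y(\lambda)$ of all $N$ vectors satisfies $Y(\lambda)\succeq I/3$, and
$$P(Y(\lambda))=P(A)\,\theta(\lambda),\qquad \theta(\lambda)=\frac14+\frac{\arctan\lambda}{2\pi}\in\Big[\frac18,\frac38\Big].$$
Write $a(\lambda)=1-P(A)\theta(\lambda)$.

Pad the dimension $m$ to the next perfect square. For $0<\varepsilon\le1$ and $T\ge N$, the *probe sequence* is
$$x^t=\sqrt m\,y^t/\varepsilon\quad(t\le N),\qquad x^t=0\quad(N<t\le T).$$
Let $F(K,\lambda,\varepsilon)$ be its map from Section 2. Call an entry $K_{ts}$ *late* if $t,s\ge N$.

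**Lemma C.1.** *For any initialization, $F$ extends to a tame causal map $\mathcal K_T\times[-1,1]\times[0,1]\to\mathcal K_T$, with constants independent of $A$. At $\varepsilon=0$, it is the second-moment matrix of the following process.*

1. *For $t\le N$, the preactivations $g_t$ are centered with covariance $u_gY(\lambda)$. The functions $\sigma$ and $\phi$ are replaced by $\mathbf 1_{(0,\infty)}$ and $\operatorname{sgn}$.*
2. *For $t>N$, the preactivations are independent of the earlier ones. They have means $\mu_g$ and covariances (2) with $X=0$.*

*In particular, at $\varepsilon=0$ the state $h_N$ is $0$ with probability $1-a(\lambda)$ and is otherwise a uniform sign. Also, $F(K,\lambda,0)$ depends only on $\lambda$ and the late entries of $K$.*

*Proof.* Multiply $z_t,r_t,c_t$ by $\varepsilon$ for $t\le N$. The rescaled covariance of $g$ is $u_gY(\lambda)$, padded with zeros, plus a PSD matrix whose first $N$ rows and columns vanish at $\varepsilon=0$.

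Since $Y\succeq I/3$, the rescaled variables with $t\le N$ can be written as $\bar g_t+\tau_g\omega_{g,t}$. Here $\tau_g^2=u_g/3$, and the $\omega_{g,t}$ are independent of one another and of the Gaussian vectors $\bar g$. For $t>N$, put $\bar g_t=g_t$. The mean and covariance of $\bar g$ are tame polynomial functions of $(K,R,\lambda,\varepsilon)$. The matrix $A$ enters only their constant terms.

Condition on $\bar z,\bar r,\bar c$. The *gate values* $\sigma(z_t)$, $\sigma(r_t)$ and $(1+\phi(c_t))/2$ are then independent and lie in $[0,1]$. For $t\le N$, each has the form $\mathsf S((\bar g_t+\tau_g\omega)/\varepsilon)$, where $\mathsf S$ is a logistic or normal distribution function. Let $\xi_i$ have distribution function $\mathsf S^i$. The first two conditional moments of the gate value are
$$\mathbb E_{\xi_i}\Phi\big((\bar g_t-\varepsilon\xi_i)/\tau_g\big),\qquad i=1,2. \tag{6}$$
At $\varepsilon=0$, these are the moments of the indicator in item 1.

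We have $\sup|\Phi^{(j)}|\le(Cj)^j$ and $\mathbb E|\xi_i|^j\le(Cj)^j$. So the derivatives of (6) of order $j$ in $(\bar g_t,\varepsilon)$ are at most $(2j)^{Cj}$. For $t>N$, the moments are $\mathsf S(\bar g_t)^i$. The same bound holds for them by Cauchy's estimate, since $\mathsf S$ is bounded and analytic in a strip.

Both $h_th_s$ and $\sigma(r_t)\sigma(r_s)$ are polynomials of degree at most two in each gate value, and are bounded by $1$ on the unit cube. Their conditional expectations are thus affine in each gate's pair of moments. A derivative of order $j$ is a sum of at most $(3T)^j$ Leibniz terms.

Each such term is the integral of the polynomial against a product measure. An undifferentiated gate contributes its probability law. A gate differentiated $j'\ge1$ times contributes the signed measure on $\{0,\frac12,1\}$ with total mass zero and the differentiated moments. That measure has total variation at most $(2j')^{Cj'}$. Each term is therefore at most $(2j)^{Cj}$, so the conditional expectations are tame in $(\bar g,\varepsilon)$.

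By Fact A.1, their averages are tame in $\varepsilon$ and in the mean and covariance of $\bar g$. We obtain first $R$ and then $F$ by a bounded number of compositions of tame maps.

Finally, at $\varepsilon=0$ we have $h_N=0$ exactly when $z_1,\dots,z_N\le0$, up to a null set. This has probability $P(Y(\lambda))$. Otherwise $h_N=\operatorname{sgn}c_t$ for the last $t\le N$ with $z_t>0$, and $c$ is independent of $z$. ∎

Let $K(\lambda,\varepsilon)$ be the fixed point of $F$. It is a $T$-fold iterate of $F$, so it is smooth.

**Proof of Theorem 3.1.** Take $T=N$ and $\lambda=0$. Then $F(\cdot,0,0)$ is constant. By tameness, $\partial_KF$ has operator norm at most $\varepsilon T^C$ with respect to $\|\cdot\|_\infty$. This is at most $1/2$ on an interval $[0,\varepsilon_0]$ of inverse polynomial length.

Lemma A.2 therefore applies to $H=K-F$ and $\zeta(\varepsilon)=K(0,\varepsilon)$. Query the probe sequences at $\varepsilon_1,2\varepsilon_1,\dots,k\varepsilon_1$ with error $4^{-k}$. By (5), we obtain $K_{NN}(0,0)=1-P(A)/4$ to within $2\cdot2^{-k}$. With the matrices of Lemma B.1 and $k=p^4$, all queries are polynomially bounded. ∎

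## D Proofs of Theorems 3.2 and 3.3

**Proof Plan.** We first choose the reset gate so that a GRU without memory has a steep variance map. We then choose the update gate so that memory is a small perturbation, uniformly in $T$. This gives a sharp threshold in $\lambda$. The reduction finds the threshold by bisection and extrapolates it to $\varepsilon=0$.

### D.1 The Reset Gate Acts as a Switch

Let $M=\begin{pmatrix}q&o\\o&q'\end{pmatrix}$ be PSD with $q,q'\le1$. Let $(r,r')$ be Gaussian with means $\mu_r$ and covariance $w_rM+\beta_r$, where scalars are added entrywise. Let $R$ be the second-moment matrix of $(\sigma(r),\sigma(r'))$. Let $(c,c')$ be Gaussian with means $\mu_c$ and covariance $w_cM\odot R+\beta_c$. Define
$$G(q,q',o)=\mathbb E\,\phi(c)\phi(c'),\qquad f(q)=G(q,q,q).$$
These functions describe one step on a zero token when the update gate is fully open.

**Lemma D.1.** *There are a closed interval $\mathcal I\subset(0.89,0.91)$, a number $\rho\in(0,1/2)$, and a nonempty bounded open set of $(w_r,\mu_r,\beta_r,w_c,\mu_c,\beta_c)$ on which the following hold.*

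- *(a) $f<\gamma/2$ on $[0,\min\mathcal I]$, and $f>1-\gamma/2$ on $[\max\mathcal I,1]$.*
- *(b) $f'>4$ on $\mathcal I$.*
- *(c) $|G|<\rho/2$ and $\|\nabla G\|_1<1/4$ on $\mathcal I\times\mathcal I\times[-\rho,\rho]$.*

*Proof.* Begin with $\beta_r=\beta_c=\mu_c=0$, $w_r=B^2$ and $\mu_r=-\kappa B$. Put
$$V(y)=\mathbb E\,\phi(\sqrt y\,\omega)^2,\qquad S_i(q)=\mathbb E\,\sigma\big(B(\sqrt q\,\omega-\kappa)\big)^i .$$
Then $f(q)=V(w_cqS_2(q))$. The function $V$ rises from $0$ to $1$ and has positive derivative on $(0,\infty)$. Fix $0<y_-<1<y_+$ with $V(y_-)<\gamma/2$ and $V(y_+)>1-\gamma/2$.

As in (6), $S_i(q)=\mathbb E\,\Phi(-(\kappa+\xi_i/B)/\sqrt q)$. For fixed $\kappa>0$ and $B\to\infty$, both $S_1$ and $S_2$ therefore converge to $\Phi(-\kappa/\sqrt q)$. The convergence is uniform on $[0,1]$, with limit $0$ at $q=0$, and holds in $C^1[1/2,1]$.

Let $U(q)=w_cq\,\Phi(-\kappa/\sqrt q)$, with $w_c$ chosen so that $U(0.9)=1$. The inequality $\Phi'(y)\ge y\Phi(-y)$ gives
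$$(\log U)'\ge\kappa^2/2\quad\text{on }(0,1].$$
For large $\kappa$, the function $U$ thus maps an interval $\mathcal I\subset(0.89,0.91)$ onto $[y_-,y_+]$. On this interval, again for large $\kappa$,
$$(V\circ U)'\ge\frac{\kappa^2}{2}\min_{[y_-,y_+]}yV'(y)>4,\qquad \frac{\Phi(-\kappa/\sqrt q)}{q}<\frac18 .$$
Fix such a $\kappa$, and then take $B$ large. This gives (a), (b), and $S_1^2/(qS_2)<1/8$ on $\mathcal I$.

For (c), note that $G(q,q',0)=0$ because $\phi$ is odd. Hence $\partial_qG=\partial_{q'}G=0$ at $o=0$. Fact A.1 gives
$$\partial_oG(q,q',0)=w_cS_1(q)S_1(q')\,\mathbb E\phi'(c)\,\mathbb E\phi'(c').$$
By Gaussian integration by parts and Cauchy–Schwarz, $\operatorname{Var}(c)\,(\mathbb E\phi'(c))^2\le\mathbb E\phi(c)^2\le1$. Since $\operatorname{Var}(c)=w_cqS_2(q)$, we get $|\partial_oG(q,q',0)|<1/8$. By continuity, $\|\nabla G\|_1<1/4$ for $|o|\le\rho$ when $\rho$ is small. Then $|G|\le\rho/4$ there.

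All three conclusions are strict inequalities on compact sets. The functions $G$ and $\nabla G$ are jointly continuous in their arguments and the six parameters. So the conclusions persist on an open set of nearby parameters with $\beta_r,\beta_c>0$. ∎

### D.2 The Update Gate Forgets

Put $\delta=\min(\gamma/2,\rho/2,1/100)$. Define a causal comparison map $F^0(K,\lambda)$ by
$$F^0_{NN}=a(\lambda),\qquad F^0_{ts}=G(K_{t-1,t-1},K_{s-1,s-1},K_{t-1,s-1})\quad(t,s>N),$$
with all other entries zero. Let $E=F-F^0$.

Give weight $1$ to late entries and weight $T^{-C_1}$ to all others. Let $\|\Delta\|_*$ be the largest weighted absolute entry of $\Delta$. We write $DE[\Delta,\ell]$ for the derivative of $E$ in $(K,\lambda)$ in the direction $(\Delta,\ell)$.

**Lemma D.2.** *There is a number $\mu_0$ with the following property. Take parameters from Lemma D.1, any $u_z,u_r,u_c>0$, and*
$$w_z,\beta_z>0,\qquad w_z+\beta_z<1/20,\qquad\mu_z>\mu_0 .$$
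*Then there are constant integers $C_1,C_2$ such that, for all $K$, all $\lambda$ and $0\le\varepsilon\le\varepsilon_0:=T^{-C_2}$,*
$$|E_{ts}|\le\delta\quad(t,s\ge N),\qquad \|DE[\Delta,\ell]\|_*\le\delta\max\big(\|\Delta\|_*,|\ell|/160\big). \tag{7}$$

The initializations described in this lemma form the open set $\Omega_\gamma$.

*Proof.* **Products of gates.** Consider products $\prod_{i=1}^l(1-\sigma(z_i))$, where the $z_i$ are jointly Gaussian with mean $\mu_z\ge0$ and variances at most $1/20$. Let $\eta_l$ be the supremum, over all such laws, of the $L^2$ norm of $\langle\prod_i(1-\sigma(z_i))\rangle$. For fixed $l$, submultiplicativity shows that $\eta_l\to0$ as $\mu_z\to\infty$.

For $l\ge3$, the bracket is a sum of $O(l^2)$ terms. Each is at most an absolute constant times a product of $l-2$ undifferentiated factors. Hölder's inequality and the bound $(1-y)^j\le24(jy)^{-4}$ on $(0,1]$ give
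$$\eta_l\le Cl^{-2}\big(\mathbb E\,\sigma(-|\omega|/\sqrt{20})^{-8}\big)^{1/2},$$
with $C$ absolute. The expectation is finite. In the erf case its integrand is at most a polynomial times $e^{0.4\omega^2}$, and in the sigmoid case it grows exponentially. By dominated convergence, $\bar\eta:=\sum_l\eta_l\to0$ as $\mu_z\to\infty$.

**Late entries at $\varepsilon=0$.** Put $\psi_N=h_N$, and $\psi_t=\phi(c_t)$ for $t>N$. By Lemma C.1, $F^0_{ts}=\mathbb E\psi_t\psi_s$ for all $t,s\ge N$. Unrolling the update gives
$$h_t-\psi_t=\sum_{j=N+1}^t(\psi_{j-1}-\psi_j)\prod_{i=j}^t(1-\sigma(z_i)).$$
Condition on $h_N$, and take brackets with respect to the preactivations after time $N$. Each $\langle\psi_j\rangle$ is bounded by an absolute constant, so
$$\mathbb E\big[\langle h_th_s-\psi_t\psi_s\rangle\mid h_N\big]\le C(\bar\eta+\bar\eta^2),$$
again with $C$ absolute.

This bounds $|E_{ts}|$. By (3) and (4), it also bounds the derivative of $E_{ts}$ in the late entries of $K$, up to a factor that is uniform over the bounded set of Lemma D.1. The parameter $\lambda$ enters only through the law of $h_N$. That law is affine in $a(\lambda)$, and $|a'|\le1$, so the derivative in $\lambda$ is also $O(\bar\eta+\bar\eta^2)$. For large $\mu_0$, the late entries therefore satisfy both bounds in (7) with $\delta/2$, uniformly in $T$.

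**Other entries at $\varepsilon=0$.** These depend only on $\lambda$ and the late entries. By tameness, their derivatives are at most $T^C\max(\|\Delta\|_*,|\ell|/160)$, where $C$ does not depend on $C_1$. Choose $C_1$ so that their weighted derivatives satisfy (7) with $\delta/2$.

**Positive $\varepsilon$.** By tameness, $F$ and its first derivatives differ from their values at $\varepsilon=0$ by at most $\varepsilon T^C$. This costs at most $\varepsilon T^{C+C_1}$ in (7). Choose $C_2$ large. ∎

### D.3 A Sharp and Smooth Threshold

Fix an initialization in $\Omega_\gamma$. Let $T=N+L$ with $L\ge1$, and let $0\le\varepsilon\le\varepsilon_0$. Write $q_t=K_{tt}(\lambda,\varepsilon)$. Call $\lambda$ *low*, *undecided* or *high* according as $q_{T-1}$ lies below, in or above $\mathcal I$.

**Lemma D.3.**

1. *If $\lambda$ is low, then $q_T<\gamma$. If $\lambda$ is high, then $q_T>1-\gamma$. The value $1$ is low and the value $-1$ is high.*
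2. *Any two undecided values differ by at most $54\cdot3^{-L}$.*
3. *Exactly one value $\lambda_A(\varepsilon)$ has $q_T=1/2$. The function $\lambda_A$ satisfies the extrapolation bound (5).*

*Proof.* **Item 1.** By (7), $|q_N-a(\lambda)|\le\delta$, and $|q_t-f(q_{t-1})|\le\delta$ for $t>N$. If $t>N$ and $q_{t-1}$ is below $\mathcal I$, then Lemma D.1(a) gives $q_t<\gamma$, which is again below $\mathcal I$. If $q_{t-1}$ is above $\mathcal I$, then $q_t>1-\gamma$, which is again above $\mathcal I$. Finally, $a(1)\le7/8$ and $a(-1)\ge15/16$. So $q_N$ is below $\mathcal I$ at $\lambda=1$ and above it at $\lambda=-1$.

**Undecided trajectories.** If $\lambda$ is undecided, the preceding argument shows that $q_t\in\mathcal I$ for $N\le t<T$. Also $|K_{tN}|\le\delta$ for $t>N$. Induction on $s$, using Lemma D.1(c) and (7), then gives
$$|K_{ts}|\le\rho/2+\delta\le\rho\qquad(N\le s<t<T).$$
Let $\mathcal B\subset\mathcal K_T$ be the convex set defined by $K_{tt}\in\mathcal I$ for $N\le t<T$ and $|K_{ts}|\le\rho$ for $N\le s<t<T$.

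**A linear estimate.** Let $\bar D$ be any average of the derivatives $DF(\cdot,\cdot,\varepsilon)$ over points of $\mathcal B\times[-1,1]$. Suppose a symmetric matrix $\Delta$ and a number $\ell$ satisfy
$$\|\Delta-\bar D[\Delta,\ell]\|_*\le b .$$
Put $d_{N-1}=|\ell|/160$, and $d_t=|\Delta_{tt}|$ for $t\ge N$. Let $M_t$ be the maximum of $d_{N-1}$ and the weighted absolute entries of $\Delta$ with both indices at most $t$.

We have $a'\le-1/(12\pi)<-1/40$. Together with Lemma D.1(b, c), (7) and causality, this gives
$$d_t\ge4d_{t-1}-\delta M_{t-1}-b\qquad(N\le t\le T). \tag{8}$$
Every entry $\Delta_{ts}$ with $s\le t$, other than a late diagonal entry, satisfies
$$\text{weighted }|\Delta_{ts}|\le(\tfrac14+\delta)M_{t-1}+b\le\tfrac12M_{t-1}+b. \tag{9}$$

We draw two consequences. First, suppose $b=0$. Then (9) gives $M_{N-1}=d_{N-1}$. By induction, $d_t\ge3d_{t-1}$ and $M_t=d_t$ for $t\ge N$. Hence
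$$|\Delta_{TT}|\ge3^{L+1}|\ell|/160. \tag{10}$$

Second, let $b$ be arbitrary and suppose also that $d_T\le b$. Then (8) gives $d_{t-1}\le(M_T+\delta M_T+b)/4$ for $N\le t\le T$. With (9), every quantity in the definition of $M_T$ is at most $M_T/2+b$. Hence
$$\max(\|\Delta\|_*,|\ell|/160)\le2b. \tag{11}$$

**Item 2.** Take two undecided values. Let $\ell$ be their difference and $\Delta$ the difference of their kernels. Averaging $DF$ along the segment between them gives $\Delta=\bar D[\Delta,\ell]$. Now apply (10), using $|\Delta_{TT}|\le1$.

**Item 3.** By item 1 and continuity, a solution of $q_T=1/2$ exists in $(-1,1)$, and every solution is undecided. It is unique by (10). Uniqueness and compactness make $\lambda_A$ continuous on $[0,\varepsilon_0]$.

Applying (10) with $\Delta=\partial_\lambda K$ and $\ell=1$ shows that $\partial_\lambda q_T\ne0$ at the solution. By the implicit function theorem, $\lambda_A$ is smooth on $(0,\varepsilon_0)$.

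The curve $\zeta(\varepsilon)=(K(\lambda_A(\varepsilon),\varepsilon),\lambda_A(\varepsilon))$ is a zero of the tame map
$$H(K,\lambda,\varepsilon)=\big(K-F(K,\lambda,\varepsilon),\;K_{TT}-\tfrac12\big).$$
By (11), the square Jacobian $\partial_{(K,\lambda)}H$ is invertible along this curve. The entries of its inverse are at most $320\,T^{C_1}$. So Lemma A.2 applies. ∎

### D.4 The Reduction

**Proof of Theorem 3.2.** Suppose an oracle returns $K_{TT}$ to within $1/2-\gamma$. Let $A_0=(1)$. This matrix is admissible, with $P(A_0)=1/2$.

> **Computing $P(A)$ from a rough GRU kernel**
>
> 1. Set $L=2k$ and $T=N+L$, and take $\varepsilon_1$ from Lemma A.2.
> 2. For each $j=1,\dots,k$, set $\varepsilon=j\varepsilon_1$ and bisect $[-1,1]$ for $2k+1$ rounds. In each round, query the probe sequence whose $\lambda$ is the midpoint. Keep the right half if the answer exceeds $1/2$, and the left half otherwise. Let $\hat\lambda_j$ be the final left endpoint.
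> 3. Set $\hat\lambda_A=\sum_{j=1}^k(-1)^{j-1}\binom kj\hat\lambda_j$.
> 4. Repeat steps 1–3 for $A_0$, with the same $L$.
> 5. Return $\theta(\hat\lambda_{A_0})/(2\theta(\hat\lambda_A))$.

By Lemma D.3(1), the left endpoint in step 2 is never low and the right endpoint is never high. By continuity, the final interval contains an undecided value. This interval has length $4^{-k}$, so Lemma D.3(2) gives
$$|\hat\lambda_j-\lambda_A(j\varepsilon_1)|\le55\cdot4^{-k}.$$
Lemma D.3(3) then gives $|\hat\lambda_A-\lambda_A(0)|\le56\cdot2^{-k}$, and likewise for $A_0$.

It remains to justify step 5. At $\varepsilon=0$, Lemma C.1 shows that $q_T$ depends only on $L$ and on $q_N=1-P(A)\theta(\lambda)$. At $\lambda=\lambda_A(0)$ we have $q_N\in\mathcal I$. So $P(A)\theta(\lambda_A(0))$ lies in $(0.09,0.11)$, and it equals $\theta(\lambda')/2$ for some $\lambda'\in[-1,1]$. The process for $A_0$ at $\lambda'$ then also has $q_T=1/2$. By uniqueness, $\lambda'=\lambda_{A_0}(0)$. Therefore
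$$P(A)=\frac{\theta(\lambda_{A_0}(0))}{2\,\theta(\lambda_A(0))}.$$
The function $\theta$ is Lipschitz and is at least $1/8$ on $[-1,1]$. For large $k$, step 5 thus has error $O(2^{-k})$.

The algorithm makes $O(k^2)$ queries. In each one, $1/\varepsilon\le(kT)^C$ and $\lambda$ has $O(k)$ bits. With the matrices of Lemma B.1 and $k=p^4$, the queries are polynomially bounded, and we count perfect matchings in polynomial time. ∎

### D.5 Finite Width

**Proof of Theorem 3.3.** Use $A_0$, so that $N=3$ and $m=4$, and take $\varepsilon=\varepsilon_0$. The undecided set is nonempty and compact, and it excludes $\pm1$. Choose dyadic $\lambda_-,\lambda_+\in[-1,1]$ with $O(T)$ bits, lying respectively to its left and right, such that
$$\lambda_+-\lambda_-\le60\cdot3^{-(T-3)}.$$
By continuity, $\lambda_-$ is high and $\lambda_+$ is low. Their values of $K_{TT}$ differ by more than $1-2\gamma$.

A width-$n$ GRU sees $\lambda$ only through the vectors $U_gx^2$ and $U_gx^3$. Up to fixed scalings, these consist of $3n$ independent copies of $(\omega,\lambda\omega+\omega')$. The relative entropy between the two laws is $3n(\lambda_+-\lambda_-)^2/2$. By Pinsker's inequality, the two laws of $h^T$ have total variation distance at most $\sqrt{3n}\,(\lambda_+-\lambda_-)/2$. This is at most $2\gamma$ when $n\le c_\gamma9^T$.

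The output variance is $\mathbb E\|h^T\|^2/n$, the mean of a variable in $[0,1]$. So the two output variances differ by at most $2\gamma$. At least one of them is then at distance $(1-4\gamma)/2$ or more from its value of $K_{TT}$. ∎

## E Proofs of the Upper Bounds

**Proof of Theorem 3.4.** Absorb the linear combinations into the nonlinearities. Their Lipschitz constants remain $2^{\mathrm{poly}(S)}$.

Now add to every G-var a fresh Gaussian vector with coordinate variance $\tau^2\le1$. Running the original and noisy programs with the same weights is again a Netsor program. In it, (1) gives
$$\|Z^{Wh}-Z^{Wh'}\|_{L^2}=\sigma_W\|Z^h-Z^{h'}\|_{L^2}.$$
By induction on the lines, there is $B=2^{\mathrm{poly}(S)}$ such that all means and covariances are at most $B$, and the noise changes the kernel by at most $B\tau$. Take $\tau=2^{-k-1}/B$.

The covariance $\Sigma$ of the noisy G-vars satisfies $\Sigma\succeq\tau^2I$. Up to known factors and the added $\tau^2$, each new covariance entry and each output entry is either given data, zero, or an integral
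$$\mathbb E\,(\phi\bar\phi)(\mu+\Sigma^{1/2}\boldsymbol\omega).$$
Here $\phi,\bar\phi$ are nonlinearities of the program, $\boldsymbol\omega$ is a standard Gaussian vector, and $\Sigma$ is the block already computed.

On matrices $\succeq\tau^2I/2$, the square root is $1/\tau$-Lipschitz in operator norm and can be approximated in polynomial time. Each line therefore multiplies earlier errors by at most $2^{\mathrm{poly}(S,k)}$. There are at most $S$ lines, so it suffices to evaluate every integral to $\mathrm{poly}(S,k)$ bits. At this precision, the computed blocks also remain $\succeq\tau^2I/2$.

To evaluate an integral, truncate it to a cube of polynomial side length, and use a Riemann sum with mesh $2^{-\mathrm{poly}(S,k)}$. After rounding and scaling, this is a sum of exponentially many integers, each computable in polynomial time. Such a sum is a difference of two #P functions. ∎

**Proof of Proposition 3.5.** Write $\sigma_j=\sigma(z_j)$. Unrolling the update gives
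$$h_t=\sum_{j\le t}\pi_j\phi(c_j),\qquad \pi_j=\sigma_j\prod_{l=j+1}^t(1-\sigma_l).$$
Put $s_j=\sum_{l=j+1}^t\sigma_l$. For the sigmoid, the nonzero first derivatives of $\log\pi_j$ are $1-\sigma_j$ and $-\sigma_l$ for $j<l\le t$. Its Hessian is diagonal, with entries $-\sigma_l(1-\sigma_l)$ for $j\le l\le t$. Hence
$$\langle\pi_j\rangle\le C(1+s_j)^2\pi_j\le C\sigma_j(1+s_j)^2e^{-s_j}.$$
Since $s_{j-1}-s_j=\sigma_j\le1$, the sum over $j$ is at most $C\int_0^\infty(1+s)^2e^{-s}\,ds$. So $\langle h_t\rangle$, and with it $\langle h_th_s\rangle$, is bounded by an absolute constant for all $T$ and all tokens.

By (3) and (4), if $w_0$ is small, then $F$ is a $1/2$-contraction of $(\mathcal K_T,\|\cdot\|_\infty)$. Iterate it $O(\log(2/\alpha))$ times. In each iteration, replace $R$ and then $F(K)$ by empirical second-moment matrices of independent samples, computed to polynomially many bits. These matrices lie in $\mathcal K_T$, so every sampling covariance is PSD.

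By Hoeffding's inequality and (3), polynomially many samples make every iteration accurate to $\alpha/4$, with overall probability at least $2/3$. By contraction, the sampling errors sum to at most $\alpha/2$, and the initial error decays below $\alpha/2$. ∎
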